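# The Test Error of Federated Averaging on Wide ReLU Networks: A Sharp Law in Clients, Local Steps and Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) lets each client take many gradient steps between communications. The FL-NTK analysis of Huang, Li, Song and Yang shows that it trains wide ReLU networks that generalize, but uses steps so small that local training saves no rounds. We determine the worst-case test error of FedAvg on these networks at constant step size, up to one logarithmic factor. Suppose $n$ samples are divided among $N$ clients, which take $K$ local steps in each of $T$ rounds. For a noiseless target of kernel norm $B$, the mean squared error is

$$\widetilde\Theta\Big(\frac{B^2}{n}+\frac{B^2}{T}\Big(\frac1K+\frac Nn+h\Big)\Big),$$

where $h$ is the largest squared Hellinger distance between a client's input distribution and the pooled one. Thus $\widetilde\Theta(N+hn)$ rounds are necessary and sufficient for FedAvg to match centralized training. We also obtain the sharp law with label noise, and show that server momentum replaces $T$ by $T^2$. The heterogeneity term is absent for the clients' local models, and it leaves the classification error after a delay whose order we determine. No assumption is made on the smallest eigenvalue of a Gram matrix.

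## 1 Introduction

In federated learning, several data owners train one model while keeping their samples. The standard method is FedAvg [MMR+17]: each client runs gradient descent on its own data, a server averages the resulting weights, and the process repeats. Communication is the expensive part, so the method is useful to the extent that local steps can replace rounds.

Two things limit this exchange. Each client reuses a small sample, which it may overfit, and different clients draw from different distributions. Huang, Li, Song and Yang [HLSY21] studied FedAvg on two-layer ReLU networks through the neural tangent kernel (NTK) [JGH18]. They recovered the centralized generalization bound of [ADH+19] after $\widetilde O(N\kappa n^2/\lambda^2)$ rounds, where $\lambda$ and $\kappa$ are the smallest eigenvalue and condition number of the Gram matrix. They also observed that, at fixed $n$, training slows down as $N$ grows.

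Their step size is inversely proportional to $K$. As a result, their bound reflects neither local steps nor heterogeneity, and its factor $N$ comes from the scaling of the step size. This leaves the following question.

> *How many rounds does FedAvg need to generalize as well as centralized training, and how does the answer depend on local steps, clients and heterogeneity?*

We answer it with matching upper and lower bounds.

**Contributions.**

- We show that the worst-case risk of FedAvg is that of $KT$ centralized gradient steps plus $\frac{B^2}{T}(\frac Nn+h)$, up to a logarithmic factor. For identically distributed clients and noiseless labels, $N$ rounds suffice however large $n$ is, and $\widetilde\Omega(N)$ are necessary.
- For every distribution, FedAvg satisfies the classical centralized bias and variance bound as long as $K\lesssim1/(N/n+h)$ and $KT\lesssim n$, up to a logarithm.
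- The local models never pay for heterogeneity. In classification, a skewed split of $G$ groups costs the global model only an initial delay, of worst-case order $GB^2$ rounds.
- Server momentum reduces $N$ rounds to $\sqrt N$. When $N\le n^{2/3}$, no gradient method improves on this by more than logarithmic factors, at any width.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results. Sections 5 and 6 explain the argument, and Section 7 discusses its limits. Complete proofs are in the appendix.

## 2 Related Work

**Federated learning with networks and kernels.** Convergence of the training loss was extended to deeper networks in [DKM22, SKZ+23]. The closest statistical analysis is by Su, Xu and Yang [SXY21], who study FedAvg for kernel regression. They bound the error on the training inputs, or in kernel norm when the rank is finite. Their comparison with gradient descent loses a factor that grows linearly with the local training time. Jian and Liu [JL25] describe an equivalence between infinitely wide FedAvg and centralized gradient descent. Our lower bound shows that it cannot extend to long local training. Stability bounds involving total variation appear in [SNW24].

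**Convergence of local methods.** Bounds for local SGD on convex objectives are usually stated in terms of gradient or Hessian dissimilarity [GYM22, PGZ+24, PIS+26]. With Hessian dissimilarity $\zeta$, Patel et al. [PIS+26] prove a lower bound of order $B^2\min\{1/T,\zeta/\sqrt T\}$, even with a shared minimizer. The empirical Hessians of identically distributed clients can differ by $\zeta\asymp\sqrt{N/n}$. A bound that sees the data only through $\zeta$ therefore needs $\Omega(n)$ rounds to certify error $B^2/n$, whereas ours needs $\widetilde O(N)$.

**Distributed estimation and personalization.** One round of averaging is optimal for kernel regression when there are few clients [ZDW15]. Correction rounds allow more clients [LWZ20, MGM26]. Statistical preconditioning exploits multiplicative concentration of Hessians [HXB+20], as we do. These results concern identically distributed data and do not analyze repeated model averaging.

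Our proof uses the multi-task objective of [EP04]. Versions of it are studied for personalization in [CCD23], in an asymptotic linear model, and in [YHS+25], under strong convexity. Our lower bound for general methods adapts the chain constructions of [AS15, LLMY17].

## 3 Problem Formulation

**Notations.** The letters $C$ and $c_0$ denote large and small positive absolute constants. We write $\|\cdot\|_D$ for the $L^2(D)$ norm and $\|\cdot\|_n$ for the empirical norm on the training inputs. Throughout, $\delta\in(0,1/2]$ and $\ell=\log(2n/\delta)$.

### 3.1 Preliminaries

**Data.** Client $c\in[N]$ holds $s=n/N$ samples, indexed by $S_c$. All samples are independent. For $i\in S_c$, the input $x_i$ has law $D_c$ on the unit sphere of $\mathbb R^d$, and

$$y_i=f^*(x_i)+\xi_i,\qquad \mathbb E[\xi_i\mid x_i]=0,\qquad|\xi_i|\le\sigma,\qquad |y_i|\le Y,$$

where $Y\ge1$. Let $D=\frac1N\sum_cD_c$ and $q_c=dD_c/dD$. The *heterogeneity* is

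$$h=\max_c\frac12\int(\sqrt{q_c}-1)^2\,dD\in[0,1].$$

It is at most the largest total variation distance between a $D_c$ and $D$.

**Network.** Let $m$ be even and $\phi(z)=\max\{z,0\}$. We measure the weights $w\in\mathbb R^{md}$ from their initial values:

$$f(w,x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\,\phi\big((g_r+w_r)^\top x\big).$$

The initialization is symmetric [COB19]: $a_r=(-1)^r$, and $g_{2j-1}=g_{2j}\sim\mathcal N(0,I)$ independently over $j$. Hence $f(0,\cdot)=0$. The gradient is

$$J(w,x)=m^{-1/2}\big(a_rx\,\mathbf 1_{(g_r+w_r)^\top x\ge0}\big)_{r\le m},$$

and has norm at most one. Put $J_x=J(0,x)$. The NTK is

$$H^\infty(x,x')=\mathbb E\langle J_x,J_{x'}\rangle=x^\top x'\,\frac{\pi-\arccos x^\top x'}{2\pi},$$

and $\mathcal H$ is its reproducing kernel Hilbert space.

**Local update.** Start from $u(-1)=u(0)=0$. In round $t=0,\dots,T-1$, client $c$ sets $w_{0,c}=u(t)$ and takes $K$ steps

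$$w_{k+1,c}=w_{k,c}-\frac\eta s\sum_{i\in S_c}\big(f(w_{k,c},x_i)-y_i\big)J(w_{k,c},x_i),\qquad 0<\eta\le1.$$

We call $\tau=\eta K$ the *local time*.

**Global aggregation.** The server sets

$$u(t+1)=u(t)+\frac{\alpha_t}N\sum_c\big(w_{K,c}-u(t)\big)+\beta_t\big(u(t)-u(t-1)\big).$$

We treat two rules together, each with an effective number of rounds $A$.

| Rule | $\alpha_t$ | $\beta_t$ | $A$ |
|---|---|---|---|
| Plain FedAvg | $1$ | $0$ | $T$ |
| Momentum | $\frac{4(2t+1)}{2t+3}$ | $\frac{2t-1}{2t+3}$ | $T^2$ |

The first is the update of [HLSY21] with $\eta_{\rm local}=\eta/s$ and $\eta_{\rm global}=1$. The second uses the coefficients of Brakhage's $\nu$-method with $\nu=1/2$ [Bra87].

**Outputs.** The *local models* $w_c$ are the vectors $w_{K,c}$ of the last round. The *global model* $\bar w$ is their average. Their risks are

$$\mathcal R_{\rm glo}=\|f(\bar w,\cdot)-f^*\|_D^2,\qquad\mathcal R_{\rm loc}=\frac1N\sum_c\|f(w_c,\cdot)-f^*\|_{D_c}^2.$$

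Except in Theorem 4.4, we assume $\tau A\ge1$ and

$$m\ge C\delta^{-2}Y^6(n+A+\tau A)^{11}.\tag{W}$$

### 3.2 NTK Analysis

The *linearized algorithm* replaces $f(w,x)$ by $\langle w,J_x\rangle$ and $J(w,x)$ by $J_x$. We identify $w$ with the function $x\mapsto\langle w,J_x\rangle$, so that $\|w\|_\infty\le\|w\|$, where $\|\cdot\|_\infty$ is the supremum over the sphere.

Let $X_c$ have rows $J_{x_i}$ for $i\in S_c$, and let $y_c$ be the corresponding labels. Put $\Sigma_c=X_c^\top X_c/s$ and $G_c=X_cX_c^\top/s$. For $\lambda\in[0,1]$ define

$$\rho(\lambda)=(1-\eta\lambda)^K,\qquad\omega(\lambda)=\frac1K\sum_{k=0}^{K-1}(1-\eta\lambda)^k.$$

Then

$$\tau\lambda\omega=1-\rho,\qquad0\le\rho\le\omega\le1,\qquad(1+\tau\lambda)\omega\le2.\tag{1}$$

A client starting at $u$ with residual $r_c=y_c-X_cu$ ends with residual $\rho(G_c)r_c$. Its displacement is

$$v_c(u)=\frac\tau sX_c^\top\omega(G_c)r_c=b_c-M_cu,$$

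where

$$b_c=\frac\tau sX_c^\top\omega(G_c)y_c,\qquad M_c=I-\rho(\Sigma_c).$$

We have $0\preceq M_c\preceq I$ and $M_c\preceq\tau\Sigma_c$. Let $b$ and $M$ be the averages over clients. Since $\omega>0$, the vector $b$ lies in the range of $M$. The server recursion therefore gives

$$u(t)=(I-p_t(M))M^+b,\qquad\bar w=(I-P(M))M^+b.\tag{2}$$

Here $p_t$ is a polynomial that depends only on the server rule, $p_t(0)=1$, and $P(\mu)=(1-\mu)p_{T-1}(\mu)$. Representations of this kind appear in [CK21, SXY21].

## 4 Our Results

For $B\ge1$, define

$$\mathcal E(\tau)=\underbrace{\frac{B^2}{\tau A}+\frac{B^2}n+\frac{\sigma^2\tau A}n}_{\text{centralized training for time }\tau A}+\underbrace{\frac{B^2}A\Big(\frac Nn+h\Big)}_{\text{cost of federation}}.$$

**Theorem 4.1 (The test error of FedAvg).** The following hold for both server rules.

**(a)** If $\|f^*\|_{\mathcal H}\le B$, then $\mathcal R_{\rm glo}\le C\ell\,\mathcal E(\tau)$ with probability at least $1-\delta$.

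**(b)** Fix any values of the parameters, with $h=0$ if $N=1$, and let $\tilde\tau=\min\{\tau,\,n/N,\,n/A\}$. There is an instance with $\|f^*\|_{\mathcal H}\le B$, noise at most $\sigma$ and heterogeneity at most $h$ on which

$$\mathcal R_{\rm glo}\ge c_0\,\mathcal E(\tilde\tau)$$

with probability at least $c_0$. This holds at every width satisfying (W) with $\delta=c_0$ and $Y=B+\sigma$. If $\sigma=0$, dimension $d=3$ suffices.

Without noise, $\mathcal E(\tilde\tau)\asymp\mathcal E(\tau)$, so the bounds match for all parameters. With noise, they match whenever $\tau=\tilde\tau$, and longer local training cannot improve on this range. For $\sigma\le B\sqrt n$, the worst-case risk with the best local time is therefore

$$\widetilde\Theta\Big(\frac{B^2}n+\frac{\sigma B}{\sqrt n}+\frac{B^2}A\Big(\frac Nn+h\Big)\Big).$$

The numbers of rounds necessary and sufficient for the centralized rate are as follows, up to logarithms.

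| Labels | Plain FedAvg | Momentum |
|---|---|---|
| $\sigma=0$ | $N+hn$ | $\sqrt{N+hn}$ |
| $\sigma\asymp B$ | $1+(N+hn)/\sqrt n$ | $1+\sqrt{N+hn}\,/n^{1/4}$ |

To compare with [HLSY21], take $\sigma=h=0$. The complexity $y^\top(H^\infty)^{-1}y$ in their bound is at most $B^2$, which gives error $\widetilde O(B/\sqrt n)$ for Lipschitz losses that vanish at the correct label. Theorem 4.1 gives this rate with $\eta=1$, $K=n/N$ and $T=N$.

The next result adapts to the distribution and does not require $f^*\in\mathcal H$. Let $\lambda_j$ be the eigenvalues of $H^\infty$ on $L^2(D)$, and put

$$d_{\rm eff}=\sum_j\frac{\tau A\lambda_j}{1+\tau A\lambda_j},\qquad\Gamma_0=1+\frac{\ell\tau(A+N)}n,\qquad\Gamma=\Gamma_0+\tau h.$$

**Theorem 4.2 (A bound for each distribution).** For any fixed $f_0\in\mathcal H$, with probability at least $1-\delta$,

$$\mathcal R_{\rm glo}\le\frac{C\Gamma}\delta\Big(\|f_0-f^*\|_D^2+\frac{\|f_0\|_{\mathcal H}^2}{\tau A}+\frac{\sigma^2d_{\rm eff}}n\Big)+\frac Cn.$$

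The bracket is the usual bound for centralized kernel ridge regression with penalty $1/(\tau A)$. For example, suppose $f^*\in\mathcal H$ and $\lambda_j=O(j^{-\alpha})$ with $\alpha>1$. Taking $\tau A=n^{\alpha/(\alpha+1)}$ gives the classical rate $n^{-\alpha/(\alpha+1)}$ [CD07] as soon as $A\ge(h+\ell N/n)\,n^{\alpha/(\alpha+1)}$.

There are two settings in which the term $h/A$ disappears. Define

$$\chi=\operatorname*{ess\,sup}_x\frac1N\sum_c(q_c(x)-1)^2\le N-1.$$

If the clients hold arbitrary mixtures of $G$ distributions that have equal weight in $D$, then $q_c\le G$ and $\chi\le G-1$.

**Theorem 4.3 (Local models and classification).** Let $\|f^*\|_{\mathcal H}\le B$, with $B\ge1$.

**(a)** For arbitrary $D_1,\dots,D_N$, with probability at least $1-\delta$,

$$\mathcal R_{\rm loc}\le C\ell\Big(\frac{B^2}{\tau A}+\frac{B^2}n+\frac{B^2N}{nA}+\frac{\sigma^2\tau(A+N)}n\Big).$$

**(b)** Suppose $y=f^*(x)\in\{\pm1\}$ almost surely and $A\ge300\chi B^2$. With probability at least $1-\delta$,

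$$\Pr_{x\sim D}\big[f^*(x)f(\bar w,x)\le0\big]\le C\ell B^2\Big(\frac1{\tau A}+\frac1n+\frac N{nA}\Big).$$

**(c)** Let $G\ge3$ divide $N$, and let $B^2\ge18$. There is a classification instance as in (b), with $\chi=G-1$, on which plain FedAvg has error at least $1/G$ whenever $T\le GB^2/108$. This holds for each $\eta$ and $K$, with probability tending to one as $m\to\infty$.

Finally, a dependence on $N$ and $h$ remains for other algorithms. In a *gradient method*, all clients start from the set $\{0\}$. During a round, a client may repeatedly add to its set any linear combination of its vectors, or the gradient of one of its sample losses at one of its vectors. The sets are pooled after each round, and the output lies in their final span.

**Theorem 4.4 (All gradient methods).** There are noiseless instances with $\|f^*\|_{\mathcal H}\le B$ on which every $T$-round gradient method, at every width, has the following risk.

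**(a)** With $h=0$, it is at least $c_0B^2\big/\big((n/N+T)\,T^2\log^3(4NT)\big)$, with probability at least $1/2$.

**(b)** With $N\ge2$ and heterogeneity at most $h$, it is at least $c_0hB^2/T^3$.

## 5 Techniques Overview

The argument of [HLSY21] keeps every local residual close to the global one, so that a round resembles a single gradient step. This fails for large $\tau$. A client may fit its sample almost exactly, and the matrix that acts on the residuals can be far from symmetric even at infinite width.

We instead regard the local models as one predictor of the pair (input, client). Its parameters are the shared vector $u$ and the displacements $v_c$. Without noise, the displacements shrink over the rounds, with mean square $O(B^2/A)$. The shared vector is fitted on $n$ samples and costs $B^2/n$ in test error. Each displacement is fitted on $n/N$ samples and costs $(B^2/A)(N/n)$.

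To reach the global model, we weight the local predictions at $x$ by the probability that $x$ came from each client. This mixture is at least as accurate as the local models. Its distance from the uniform average is controlled by the displacements and the Hellinger distances, which gives $hB^2/A$.

## 6 Proof Sketch

For a label vector $y$ and $v=(v_1,\dots,v_N)$, define

$$F_y(u,v)=\frac1n\sum_c\|y_c-X_c(u+v_c)\|^2+\frac{\|u\|^2}{\tau A}+\frac1{\tau N}\sum_c\|v_c\|^2.$$

Write $F_0$ for the case $y=0$, and $\bar v$ for the average of the $v_c$.

First, the last round of linearized FedAvg minimizes $F_y$ up to a factor of $16$ (Lemma B.2). Second, with high probability, for all $(u,v)$ simultaneously,

$$\|u+\bar v\|_D^2\le C\Gamma F_0(u,v)\tag{3}$$

(Lemmas B.3 and B.4). Because (3) is uniform, reusing the data in every round causes no difficulty.

Suppose the labels are generated by a vector $z$ of norm $B$. Then $F_y(z,0)=B^2/(\tau A)$, so the first step gives $F_0(u-z,v)=O(B^2/(\tau A))$. Applying (3),

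$$\|\bar w-z\|_D^2\le\frac{C\Gamma B^2}{\tau A}=CB^2\Big(\frac1{\tau A}+\frac\ell n+\frac{\ell N}{nA}+\frac hA\Big).$$

Noise is treated separately by linearity (Lemma B.5). Lemmas B.6 and B.7 transfer the result to the network.

The lower bound uses three instances. The first has a rare input that few clients see. The second has two nearby inputs with opposite labels, which no client sees together. The third has pure noise on orthogonal inputs.

## 7 Discussion

In the worst case, local steps replace rounds until $\eta K$ reaches about $1/(N/n+h)$. Small local samples and heterogeneous distributions impose this limit in the same way, and their effects add.

Our analysis covers the square loss, full-batch local steps, equal client sizes and a shared regression function. The upper bounds hold in the kernel regime, and we have not optimized the exponent in (W). They use the architecture only through the bound $\|J_x\|\le1$ and Lemmas B.6 and B.7, which suggests a route to deeper networks. For the heterogeneity term, we do not determine whether some other gradient method attains $h/T^3$ in place of $h/T^2$.

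# Appendix

**Roadmap.** Appendix A states the probability tools. Appendix B proves the upper bounds and Appendix C the lower bounds. When we intersect a bounded number of events, we rescale $\delta$ without comment.

## A Probability Tools

**Lemma A.1 ([Tro15, Theorem 7.7.1]).** Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le L$ and $\sum_i\mathbb EZ_i^2\preceq U$. For $t\ge\|U\|^{1/2}+L/3$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big(\frac{-t^2/2}{\|U\|+Lt/3}\Big).$$

**Lemma A.2 ([Pin94, Theorem 3.5]).** Let $Z_i$ be independent centered vectors in a separable Hilbert space, with $\|Z_i\|\le b_i$. With probability at least $1-\delta$, $\|\sum_iZ_i\|^2\le2\log(2/\delta)\sum_ib_i^2$.

**Lemma A.3 (Paley–Zygmund).** If $Z\ge0$, then $\Pr[Z\ge\mathbb EZ/2]\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.

## B Upper Bounds

Sections B.1–B.3 concern the linearized algorithm. We write $p=p_{T-1}$.

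### B.1 Optimization

**Lemma B.1.** For $\mu\in[0,1]$ and $0\le t\le T-1$,

$$|p_t(\mu)|\le1,\qquad1-p_t(\mu)\le(A-1)\mu,\qquad A\mu\,p(\mu)^2\le1,$$

and $c_0\min\{1,A\mu\}\le1-P(\mu)\le A\mu$.

*Proof.* For plain FedAvg, $p_t=(1-\mu)^t$. The claims follow from Bernoulli's inequality, $\mu(1-\mu)^{2T-2}\le1/(2T-1)$, and $P\le e^{-T\mu}$.

For momentum, $k_t=(2t+1)p_t$ satisfies $k_{t+1}=(2-4\mu)k_t-k_{t-1}$, with $k_0=1$ and $k_{-1}=-1$. Write $\mu=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Then

$$p_t=\frac{\sin((2t+1)\theta)}{(2t+1)\sin\theta}=1-\frac4{2t+1}\sum_{j=1}^t\sin^2(j\theta).$$

The first expression gives $|p_t|\le1$ and $\mu p^2\le(2T-1)^{-2}\le1/A$. The second gives $1-p_t\le\frac23t(t+1)\mu\le(A-1)\mu$. Hence $1-P=1-p+\mu p\le A\mu$.

It remains to bound $1-P$ from below. If $T=1$, it equals $\mu$. If $A\mu\ge4$, then $|p|\le1/2$. Otherwise $T\ge2$ and $\theta\le\pi/T$, so $\sin(j\theta)\ge\frac2\pi j\sqrt\mu$ for $j\le T/2$. These terms give $1-p\ge c_0T^2\mu$, and $1-P\ge\min\{1,1-p\}$. ∎

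**Lemma B.2.** For all inputs and labels, $u=u(T-1)$ satisfies $F_y(u,v(u))\le16\min F_y$.

*Proof.* Define

$$\Psi(u)=\frac1n\sum_cr_c^\top\omega(G_c)r_c+\frac{\|u\|^2}{\tau A},\qquad r_c=y_c-X_cu.$$

By (1), the contribution of client $c$ to $F_y(u,v(u))$ is $\frac1nr_c^\top[\rho^2+(1-\rho)\omega](G_c)\,r_c$, and $\rho^2+(1-\rho)\omega\le\omega$. Its smallest possible contribution, over all $v_c$, is $\frac1nr_c^\top(I+\tau G_c)^{-1}r_c$. Using (1) again, for every $u$,

$$F_y(u,v(u))\le\Psi(u)\le2\min_vF_y(u,v).\tag{4}$$

Put $z^\circ=M^+b$. For a constant $\Psi_0\ge0$,

$$\Psi(u)=\Psi_0+\frac1\tau(u-z^\circ)^\top M(u-z^\circ)+\frac{\|u\|^2}{\tau A}.$$

This separates in an eigenbasis of $M$. On $\ker M$, both $u(T-1)$ and the minimizer vanish. Consider an eigenvalue $\mu>0$, let $a$ be the corresponding coordinate of $z^\circ$, and put $\zeta=A\mu$. The minimum contribution of this coordinate is $a^2\mu/(\tau(1+\zeta))$. By (2) and Lemma B.1, its contribution at $u(T-1)$ is

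$$\frac{a^2\mu}\tau\Big(p^2+\frac{(1-p)^2}\zeta\Big)\le\frac{a^2\mu}\tau\Big(\min\{1,1/\zeta\}+\min\{\zeta,4/\zeta\}\Big)\le\frac{8a^2\mu}{\tau(1+\zeta)}.$$

Thus $\Psi(u(T-1))\le8\min\Psi$, and (4) completes the proof. ∎

### B.2 From Training Error to Test Error

**Lemma B.3.** Fix the initialization. With probability at least $1-\delta$ over the inputs, all $(u,v)$ satisfy

$$\frac1N\sum_c\|u+v_c\|_{D_c}^2\le60\,\Gamma_0F_0(u,v).$$

*Proof.* For $i\in S_c$, let $\psi_i=(\sqrt{\tau A}\,J_{x_i},\ \sqrt{\tau N}\,e_c\otimes J_{x_i})$, so that $\|\psi_i\|^2\le\tau(A+N)$. Put

$$\widehat V=\frac1n\sum_i\psi_i\psi_i^\top,\qquad V=\mathbb E\widehat V,\qquad\theta=\Big(\frac u{\sqrt{\tau A}},\frac v{\sqrt{\tau N}}\Big).$$

The left side of the claim is $\theta^\top V\theta$, and $F_0(u,v)=\theta^\top(\widehat V+I)\theta$.

Let $\vartheta=60\ell\tau(A+N)/n$ and $L=1/(60\ell)$. The matrices

$$E_i=\frac1n(V+\vartheta I)^{-1/2}\psi_i\psi_i^\top(V+\vartheta I)^{-1/2}$$

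satisfy $0\preceq E_i\preceq LI$. Hence $Z_i=\mathbb EE_i-E_i$ has norm at most $L$, and for any unit vector $e$,

$$\sum_i\mathbb EZ_i^2\preceq U:=LV(V+\vartheta I)^{-1}+Lee^\top.$$

Here $L\le\|U\|\le2L$ and $\operatorname{tr}U\le2nL$. Apply Lemma A.1 with $t=1/2$. Outside an event of probability $8ne^{-3\ell}\le\delta$, we get $V-\widehat V\preceq\frac12(V+\vartheta I)$. Equivalently, $V\preceq2\widehat V+\vartheta I$. ∎

**Lemma B.4.** Let the functions $\varphi_1,\dots,\varphi_N$ have average $\bar\varphi$, and suppose $\frac1N\sum_c\|\varphi_c-\bar\varphi\|_\infty^2\le\Delta^2$. Put $\tilde\varphi=\frac1N\sum_cq_c\varphi_c$. Then

$$\|\tilde\varphi\|_D^2\le\frac1N\sum_c\|\varphi_c\|_{D_c}^2,\qquad\|\tilde\varphi-\bar\varphi\|_D^2\le8h\Delta^2,\qquad|\tilde\varphi-\bar\varphi|^2\le\chi\Delta^2\quad D\text{-a.e.}$$

*Proof.* Since $\frac1N\sum_cq_c=1$, the first bound is Jensen's inequality. Moreover,

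$$\tilde\varphi-\bar\varphi=\frac1N\sum_c(q_c-1)(\varphi_c-\bar\varphi).$$

Cauchy–Schwarz gives the third bound. For the second, factor $q_c-1=(\sqrt{q_c}+1)(\sqrt{q_c}-1)$ and use $\frac1N\sum_c(\sqrt{q_c}+1)^2\le4$. Cauchy–Schwarz now gives

$$|\tilde\varphi-\bar\varphi|^2\le\frac4N\sum_c(\sqrt{q_c}-1)^2\,\|\varphi_c-\bar\varphi\|_\infty^2.$$

Integrate against $D$. ∎

For $\varphi_c=u+v_c$ we may take $\Delta^2=\frac1N\sum_c\|v_c\|^2\le\tau F_0(u,v)$. This proves (3) on the event of Lemma B.3.

### B.3 Label Noise

All iterates are linear in the labels. A superscript $(i)$ denotes the result for the $i$-th standard basis vector of labels.

**Lemma B.5.** For all inputs,

$$\sum_i\|\bar w^{(i)}\|_D^2\le\frac{6\tau A}n,\qquad\sum_i\|w_c^{(i)}\|_{D_c}^2\le\frac{4\tau(A+N)}n.$$

Let $\hat d=\operatorname{tr}\big(AM(I+AM)^{-1}\big)$. Then $\mathbb E\hat d\le d_{\rm eff}$, and on the event of Lemma B.3 we also have $\sum_i\|\bar w^{(i)}\|_D^2\le C\Gamma\hat d/n$.

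*Proof.* The definition of $b_c$ gives

$$\sum_{i\in S_c}b_c^{(i)}b_c^{(i)\top}=\frac\tau sM_c\,\omega(\Sigma_c)\preceq\frac\tau sM_c.\tag{5}$$

For $i\in S_c$ we have $b^{(i)}=b_c^{(i)}/N$, so $\sum_ib^{(i)}b^{(i)\top}\preceq\frac\tau nM$. By (2) and Lemma B.1, for $t\le T-1$,

$$\sum_iu^{(i)}(t)u^{(i)}(t)^\top\preceq\frac\tau n(I-p_t(M))^2M^+\preceq\frac{2\tau A}nI.\tag{6}$$

Write $u=u(T-1)$. Then $\bar w=(I-M)u+b$ and $w_c=(I-M_c)u+b_c$. The first two claims follow from (5), (6) and $\|J_x\|\le1$.

For the refined bound, we treat the two terms of $\bar w$ separately. Apply (3) and (4) with zero labels, for which $v_c(u)=-M_cu$. For every vector $u$, this gives

$$\|(I-M)u\|_D^2\le\frac{C\Gamma}\tau\,u^\top(M+I/A)u.$$

Sum over the $u^{(i)}$ using (6). With $\zeta=A\mu$, Lemma B.1 gives $(1-p)^2(1+1/\zeta)\le9\zeta/(1+\zeta)$. The sum is therefore at most $C\Gamma\hat d/n$.

Next, every function satisfies $\|\varphi\|_D\le\|\varphi\|_{D_c}+\sqrt{2h}\,\|\varphi\|_\infty$, by writing $1=\sqrt{q_c}+(1-\sqrt{q_c})$. Combine this with Lemma B.3 for $u=0$ and a single nonzero $v_c$. For every vector $v_c$,

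$$\|v_c\|_D^2\le C\Gamma\,v_c^\top(\Sigma_c+I/\tau)v_c.$$

By (5) and (1),

$$\sum_i\|b^{(i)}\|_D^2\le\frac{C\Gamma}{N^2}\sum_c\frac2s\operatorname{tr}M_c=\frac{2C\Gamma}n\operatorname{tr}M\le\frac{4C\Gamma\hat d}n.$$

Finally, $AM\preceq\frac{\tau A}N\sum_c\Sigma_c$, and $Z\mapsto\operatorname{tr}(Z(I+Z)^{-1})$ is increasing and concave on positive trace-class operators. Jensen's inequality over the inputs replaces $\frac1N\sum_c\Sigma_c$ by $\mathbb E_{x\sim D}J_xJ_x^\top$. This matrix has the same nonzero eigenvalues as the kernel $\langle J_x,J_{x'}\rangle$ on $L^2(D)$. Jensen's inequality over the initialization replaces that kernel by $H^\infty$. ∎

### B.4 Finite Width

**Lemma B.6.** Fix $f_0\in\mathcal H$ and the inputs. Under (W), with probability at least $1-\delta$ there is $z\in\mathbb R^{md}$ with

$$\|z\|\le\|f_0\|_{\mathcal H},\qquad\|z-f_0\|_D^2+\|z-f_0\|_n^2\le\frac{\|f_0\|_{\mathcal H}^2}{\tau A}.$$

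*Proof.* Let $\nu$ be the average of $D$ and the empirical input distribution. Let $\mathcal L$ and $\mathcal L_m$ be the integral operators of $H^\infty$ and $\langle J_x,J_{x'}\rangle$ on $L^2(\nu)$. The second kernel averages $m/2$ independent terms bounded by one, so $\mathbb E\|\mathcal L-\mathcal L_m\|_{\rm HS}^2\le2/m$. With probability at least $1-\delta$, we thus have $\|\mathcal L-\mathcal L_m\|\le1/(2\tau A)$.

By polar decomposition, the image in $L^2(\nu)$ of the unit ball of $\mathcal H$ equals the image of the unit ball of $L^2(\nu)$ under $\mathcal L^{1/2}$. The same holds for $\mathbb R^{md}$ and $\mathcal L_m$. Write $f_0=\mathcal L^{1/2}\varphi$ with $\|\varphi\|_\nu\le\|f_0\|_{\mathcal H}$, and let $z$ represent $\mathcal L_m^{1/2}\varphi$ with $\|z\|\le\|\varphi\|_\nu$. Operator monotonicity of the square root gives $\|\mathcal L^{1/2}-\mathcal L_m^{1/2}\|^2\le\|\mathcal L-\mathcal L_m\|$, which proves the claim. ∎

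The next lemma uses the activation-pattern argument of [DZPS19].

**Lemma B.7.** Fix the data and $\varepsilon\in(0,1]$. Suppose $m\ge C(\delta^{-2}\varepsilon^{-4}Y^6(\tau A)^9+\ell^2)$. With probability at least $1-\delta$, the outputs of the network and of the linearized algorithm satisfy

$$\|f(\bar w,\cdot)-\bar w^{\rm lin}\|_D^2\le\varepsilon^2,\qquad\frac1N\sum_c\|f(w_c,\cdot)-w_c^{\rm lin}\|_{D_c}^2\le\varepsilon^2.$$

In particular, (W) allows $\varepsilon^2$ to be a small constant times $1/n$.

*Proof.* Put $\Lambda=\tau A$, $Q=5Y\sqrt\Lambda$ and $R=\Lambda Q/\sqrt m$.

*Propagation of errors.* Perturb every local step of the linearized algorithm by a vector of norm at most $\eta\zeta$. We claim that all local iterates change by at most $\Lambda\zeta$.

Local steps are nonexpansive, so round $t$ adds an error $e_t$ of norm at most $\tau\zeta$ to the average update. Let $d_t$ be the change in $u(t)$. For plain FedAvg, $\|d_t\|\le t\tau\zeta$. For momentum, $k_t=(2t+1)d_t$ satisfies

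$$k_{t+1}=2(I-2M)k_t-k_{t-1}+4(2t+1)e_t.$$

The Chebyshev polynomial of the second kind of degree $j$ is bounded by $j+1$ on $[-1,1]$. Hence

$$\|d_t\|\le\frac{4\tau\zeta}{2t+1}\sum_{j=0}^{t-1}(t-j)(2j+1)=\tfrac23t(t+1)\tau\zeta.$$

In both cases $\|d_t\|\le(A-1)\tau\zeta$ for $t\le T-1$. The current round adds at most $\tau\zeta$, which proves the claim. The argument also applies when all $X_c$ are zero.

*Size of the iterates.* By (6), the linearized $u(t)$ has norm at most $Y\sqrt{2\Lambda}$. By (5) with $k$ in place of $K$, the labels contribute at most $Y\sqrt\tau$ more to the $k$-th local iterate. So every linearized local iterate has norm at most $3Y\sqrt\Lambda$. Any $w$ within distance one of such an iterate has $\|w\|\le Q$ and $|f(w,x_i)-y_i|\le Q$.

*Activation patterns.* Let $\gamma(x)^2$ be the fraction of neurons with $|g_r^\top x|\le R$. Its expectation is at most $R$. By the Chernoff and Markov inequalities, outside an event of probability $ne^{-mR/6}+\delta/2\le\delta$,

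$$\max_i\gamma(x_i)^2\le2R,\qquad\|\gamma\|_D^2\le2R/\delta.$$

If $\max_r\|w_r\|\le R$, only these neurons can change their activation at $x$. Therefore

$$\|J(w,x)-J_x\|\le\gamma(x),\qquad|f(w,x)-\langle w,J_x\rangle|\le\gamma(x)\|w\|.\tag{7}$$

*Induction.* Suppose all network iterates so far satisfy $\max_r\|w_r\|\le R$ and lie within $\varepsilon/2$ of their linearized counterparts. Each local step moves a neuron by at most $\eta Q/\sqrt m$. The propagation bound with $X_c=0$, applied to that neuron, shows that the next iterate also has $\|w_r\|\le R$.

By (7), each local step differs from a linearized step by at most $2\eta Q\sqrt{2R}$. The next iterate is therefore within $2\Lambda Q\sqrt{2R}$ of its counterpart. This is at most $\varepsilon/2$ by the choice of $m$.

Both properties pass to $\bar w$ by convexity. Each output therefore differs from its linearized counterpart at $x$ by at most $Q\gamma(x)+\varepsilon/2$. The $L^2(D)$ norm of this bound is at most $\varepsilon$. Both claims follow because $D$ is the average of the $D_c$. ∎

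### B.5 Main Results

Split the linearized output into a *signal part*, produced by the labels $y_i^*=f^*(x_i)$, and a *noise part*, produced by the $\xi_i$.

Let $(u,v)$ be the last-round parameters of the signal part. Take $z$ from Lemma B.6 and put

$$\mathcal B=\frac{\|f_0-f^*\|_D^2}\delta+\frac{\|f_0\|_{\mathcal H}^2}{\tau A}.$$

By Markov's inequality, $\|f_0-f^*\|_n^2\le\|f_0-f^*\|_D^2/\delta$ with probability at least $1-\delta$. Then $F_{y^*}(z,0)\le3\mathcal B$ and $\|z-f^*\|_D^2\le2\mathcal B$. The triangle inequality and Lemma B.2 give

$$F_0(u-z,v)\le\Big(\sqrt{F_{y^*}(u,v)}+\sqrt{F_{y^*}(z,0)}\Big)^2\le75\mathcal B.$$

By (3) and Lemma B.3,

$$\|u+\bar v-f^*\|_D^2\le C\Gamma\mathcal B,\qquad\frac1N\sum_c\|u+v_c-f^*\|_{D_c}^2\le C\Gamma_0\mathcal B,\qquad\frac1N\sum_c\|v_c\|^2\le75\tau\mathcal B.\tag{8}$$

In each proof below, Lemma B.7 with $\varepsilon^2=1/n$ passes to the network.

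*Proof of Theorems 4.1(a) and 4.3(a).* Take $f_0=f^*$, so that $\mathcal B\le B^2/(\tau A)$. Then (8) gives the terms involving $B$.

The noise part of the global model is $\sum_i\xi_i\bar w^{(i)}$. Condition on the inputs and the initialization. Lemmas A.2 and B.5 bound its squared $L^2(D)$ norm by $12\ell\sigma^2\tau A/n$. The same argument in the direct sum of the spaces $L^2(D_c)$, with weights $1/N$, bounds the noise part of the local models by $8\ell\sigma^2\tau(A+N)/n$. ∎

*Proof of Theorem 4.2.* Use (8) for the signal part. By Lemma B.5, the squared norm of the noise part, multiplied by the indicator of the event of Lemma B.3, has expectation at most $C\Gamma\sigma^2d_{\rm eff}/n$. Apply Markov's inequality. ∎

*Proof of Theorem 4.3(b).* There is no noise part. Take $f_0=f^*$ and apply Lemma B.4 to $\varphi_c=u+v_c-f^*$. By (8),

$$|\tilde\varphi-\bar\varphi|^2\le75\chi B^2/A\le1/4.$$

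Let $e=f(\bar w,\cdot)-\bar w^{\rm lin}$. A classification error at $x$ requires $|\bar\varphi(x)+e(x)|\ge1$, and hence $|\tilde\varphi(x)+e(x)|\ge1/2$. Its probability is at most

$$8\|\tilde\varphi\|_D^2+8\|e\|_D^2\le\frac{C\Gamma_0B^2}{\tau A}+\frac8n.\qquad∎$$

## C Lower Bounds

We use repeatedly that $x\perp x'$ implies $J_x\perp J_{x'}$ at every width.

### C.1 Proof of Theorem 4.1(b)

Put $n_0=\tilde\tau A\in[1,n]$. Then

$$\mathcal E(\tilde\tau)\le\frac{3B^2}{n_0}+\frac{hB^2}A+\frac{\sigma^2n_0}n.$$

We give an instance for each term and use the one whose term is largest. That term is at least $1/n$. By Lemma B.7, with $n\varepsilon^2$ and $\delta$ small constants, it suffices to treat the linearized algorithm.

**A criterion for slow progress.** Let $D$ have at most three support points. Let $H$ and $H_m$ be the Gram matrices of these points at infinite and finite width, and suppose $\lambda=\lambda_{\min}(H)\ge c_0/A$. Under (W), Chebyshev's inequality gives $H/2\preceq H_m\preceq2H$ with probability at least $1-\delta$.

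Choose noiseless labels forming an eigenvector $y$ of $H$ for $\lambda$, with $y^\top H^{-1}y=B^2$. Their minimum-norm interpolant $f^*\in\mathcal H$ has norm $B$. Their minimum-norm interpolant $z\in\mathbb R^{md}$ has $\|z\|^2\ge B^2/2$. Since $b=Mz$, equation (2) gives $z-\bar w=P(M)z$. Suppose that

$$z^\top Mz\le\frac{\|z\|^2}{4A}.\tag{9}$$

Then at least half of $\|z\|^2$ lies on eigenvalues of $M$ that are at most $1/(2A)$. There $P\ge1/2$, so $\|z-\bar w\|^2\ge B^2/16$. The vector $z-\bar w$ lies in the span of the features of the support points, and $\lambda_{\min}(H_m)\ge\lambda/2$. Hence

$$\|\bar w-f^*\|_D^2\ge\frac{\lambda B^2}{32}\min_{x\in\operatorname{supp}D}D(\{x\}).\tag{10}$$

**Instance 1: a rare input.** Every client draws $e_1$ with probability $1/(16n_0)$, and $e_2$ otherwise. Here $H=I/2$, and we take $y=(B/\sqrt2,0)$. The vector $z$ is parallel to $J_{e_1}$. If client $c$ has $k_c$ copies of $e_1$, then

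$$\frac{z^\top M_cz}{\|z\|^2}\le\min\Big\{1,\frac{\tau k_c}s\Big\}\le\frac{k_c\min\{s,\tau\}}s.$$

With probability at least $3/4$, we have $\sum_ck_c\le n/(4n_0)$. If $n_0=n$, this forces every $k_c$ to be zero. Otherwise $n_0=A\min\{s,\tau\}$. In both cases (9) holds, and (10) gives risk at least $B^2/(1024n_0)$.

**Instance 2: a separated pair.** Nearly parallel client objectives also underlie a lower bound in [PGZ+24]. Let $\lambda=1/(16A)$. Choose unit vectors $x_\pm\perp e_3$ with $H^\infty(x_+,x_-)=1/2-\lambda$. Give $(x_+,x_-,e_3)$ the labels $B\sqrt{\lambda/2}\,(1,-1,0)$.

Odd clients draw $x_+$ with probability $h/2$, and even clients draw $x_-$ with probability $h/2$. All remaining mass is on $e_3$. The heterogeneity is at most $h$, and each point has mass at least $h/6$ under $D$.

The matrix $M_c$ is dominated by the projection onto the span of two orthogonal vectors: $J_{e_3}$ and one of $J_{x_\pm}$. Since $\langle z,J_{e_3}\rangle=0$ and $\|J_{x_\pm}\|^2\ge1/4$,

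$$z^\top M_cz\le2\lambda B^2\le\frac{\|z\|^2}{4A}.$$

Thus (9) holds for every sample, and the risk is at least $hB^2/(3072A)$.

**Instance 3: noise.** Let $f^*=0$, and let the labels be independent and uniform on $\{\pm\sigma\}$. Every $D_c$ is uniform on $e_1,\dots,e_d$, where $d=\lceil n_0\rceil\le\min\{n,2n_0\}$. With probability at least $1-\delta$, all $\|J_{e_j}\|^2\ge1/4$.

The dynamics separate over $j$. Let $k_{cj}$ count the copies of $e_j$ at client $c$, and let $k_j=\sum_ck_{cj}$. The eigenvalue of $M$ along $J_{e_j}$ satisfies

$$\mu_j\ge\frac1N\sum_c\big(1-e^{-\tau k_{cj}/(4s)}\big)\ge\frac{\tilde\tau}{8n}Z_j,\qquad Z_j=\sum_c\min\{k_{cj},\,s/\tilde\tau\}.$$

By (2), the prediction at $e_j$ is $1-P(\mu_j)$ times a convex combination of its $k_j$ labels. The weights do not depend on the labels. When $k_j>0$, its conditional second moment is therefore at least $(1-P(\mu_j))^2\sigma^2/k_j$.

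Put $\bar k=n/d\ge1$ and $a=s/\tilde\tau\ge\max\{1,s/d\}$. From $\min\{k,a\}\ge k-k^2/(4a)$ and $\mathbb Ek_{cj}^2\le2as/d$, we get $\mathbb EZ_j\ge\bar k/2$. Also $\mathbb EZ_j^2\le\mathbb Ek_j^2\le2\bar k^2$.

Call $j$ *good* if $Z_j\ge\bar k/4$ and $k_j\le64\bar k$. By Lemma A.3 and Markov's inequality, each $j$ is good with probability at least $1/64$. Hence, with probability at least $1/128$, at least $d/128$ indices are good.

A good index has $\mu_j\ge1/(64A)$. By Lemma B.1, the conditional mean of the risk on this event is at least $c_0\sigma^2n_0/n$. A weighted sum of independent signs has fourth moment at most three times its squared variance. The conditional second moment of the risk is thus at most three times its squared mean, and Lemma A.3 completes the proof. ∎

### C.2 Proof of Theorem 4.3(c)

Let $\gamma=1-4/(B^2-2)\ge3/4$, and choose unit vectors $x_\pm\perp e_3$ with $H^\infty(x_+,x_-)=\gamma/2$. A fraction $2/G$ of the clients hold only $(x_+,1)$. A fraction $1/G$ hold only $(x_-,-1)$. The rest hold only $(e_3,1)$. Then $\chi=G-1$, and the interpolant has squared norm at most $4/(1-\gamma)+2=B^2$.

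By Lemma B.7 and convergence of the Gram matrix, the predictions converge in probability, as $m\to\infty$, to those of the kernel $H^\infty$. Write $f_\pm$ for the limiting predictions at $x_\pm$, and $r_\pm=\pm1-f_\pm$. With $a=(1-(1-\eta/2)^K)/G\le1/3$, one round is

$$f_+\leftarrow f_++a(2r_++\gamma r_-),\qquad f_-\leftarrow f_-+a(2\gamma r_++r_-).$$

In the coordinates $(\sqrt2r_+,r_-)$, this multiplies the residual by $I-Z$, where $Z\succeq0$ has trace $3a\le1$. Hence $2r_+^2+r_-^2\le3$ throughout, and $|2r_+-r_-|\le3$.

The gap $\Delta=f_+-f_-$ changes by at most $3a(1-\gamma)$ per round. It therefore satisfies $|\Delta|\le1/8$ during the first $G(B^2-2)/96\ge GB^2/108$ rounds. In these rounds,

$$f_-\leftarrow\big(1-a(1+2\gamma)\big)f_-+a\big(2\gamma(1-\Delta)-1\big).$$

The first coefficient is nonnegative, and the last term is at least $5a/16$. So $f_-\ge5a/16$ after each of these rounds. The point $x_-$, which has mass $1/G$, is misclassified. ∎

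### C.3 Proof of Theorem 4.4

Take orthonormal vectors $e_0,\dots,e_L,e_*$. Define the *links* $z_0=e_0$ and $z_j=(e_{j-1}-e_j)/\sqrt2$ for $1\le j\le L$. Inputs are links with a uniformly random sign, or $e_*$. Let

$$f^*(x)=\beta\sum_{j=0}^Le_j^\top x,\qquad\beta=\frac B{2\sqrt{L+1}}.$$

Since $\theta^\top x=\mathbb E_g[(2\theta)^\top x\,\mathbf 1_{g^\top x\ge0}]$, a linear function has $\mathcal H$-norm at most $2\|\theta\|$. Thus $\|f^*\|_{\mathcal H}\le B$. Only $\pm z_0$ have nonzero labels.

Say that $w$ has *depth* at most $k$ if every $w_r$ lies in $\operatorname{span}(e_0,\dots,e_{k-1})$. At such a $w$, both the output and the label vanish on $e_*$ and on $\pm z_j$ for $j>k$, so these samples have zero gradient. The gradient of any sample moves every neuron parallel to its input. Hence depth can increase from $k$ only through a copy of $\pm z_k$, and then only by one.

Suppose the output $w$ has depth at most $L$, and each link has pooled mass at least $\pi_0$. The identity $\phi(t)-\phi(-t)=t$ shows that the odd part of the network is linear:

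$$\frac{f(w,x)-f(w,-x)}2=\theta^\top x,\qquad\theta=\frac1{2\sqrt m}\sum_ra_rw_r,\qquad\theta_L=0.$$

The target is odd and the signs are uniform. By Cauchy–Schwarz, the risk is at least

$$\pi_0\Big((\theta_0-\beta)^2+\frac12\sum_{j=1}^L(\theta_{j-1}-\theta_j)^2\Big)\ge\frac{\pi_0B^2}{8(L+1)^2}.\tag{11}$$

For (a), let $r=\lceil2\log_2(4NT)\rceil$ and $L=Tr$. Every client gives each link mass $\pi_0=1/(2s+L+1)$. A client holds $r$ specified links with probability at most $(s\pi_0)^r\le2^{-r}$. Since $N(L+1)2^{-r}\le1/2$, with probability at least $1/2$ no client holds $r$ consecutive links. Each round then increases the depth by less than $r$, and (11) gives the claim.

For (b), let $L=T$. Odd clients give mass $h/(L+1)$ to each odd link, and even clients do the same for even links. The heterogeneity is at most $h$, and each round increases the depth by at most one. Apply (11) with $\pi_0=h/(3(L+1))$. ∎
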